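# Statistical inference with implicit SGD in any dimension: a sharp Berry–Esseen bound without linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lee and Won (2022) proved that the last iterate of implicit stochastic gradient descent (ISGD) is asymptotically normal when the dimension $p$ is fixed and the step size $\gamma_n$ decays faster than $n^{-1/2}$. We prove a finite-sample version that is uniform in dimension and step size. For a class of smooth convex losses with strongly convex mean, a standardized linear functional of the iterate is within Kolmogorov distance $C\sqrt{\gamma_n/(1+p\gamma_n)}$ of the normal law, and the exponent is sharp. No quadratic or generalized linear structure is assumed. The bound covers $p\gamma_n\asymp1$, where the iterate stays at a constant distance from the minimizer. Under a curvature condition it covers arbitrarily large steps. We also find the worst-case threshold for centering at the true parameter and give a Hessian-free, single-run variance estimator. For linear regression we obtain a corrected variance that explains the overcoverage in the experiments of Lee et al.

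## 1. Introduction

We wish to estimate the minimizer $\theta_\star$ of
$$L(\theta)=\mathbf E\,\ell(Z,\theta),\qquad \theta\in\mathbb R^p,$$
from independent copies $Z_1,Z_2,\dots$ of $Z$. From a deterministic $\theta_0$, ISGD computes
$$\theta_n=\operatorname{prox}_{\gamma_n\ell(Z_n,\cdot)}(\theta_{n-1}),\quad\text{that is,}\quad \theta_n=\theta_{n-1}-\gamma_n\nabla\ell(Z_n,\theta_n).\tag{1}$$
Reporting the last iterate is called the proximal Robbins–Monro (proxRM) procedure. Its appeal is that it tolerates steps at which explicit SGD diverges.

Toulis and Airoldi (2017) studied the limit law of (1) in generalized linear models, and Asi and Duchi (2019) that of its average. For general smooth losses and $\gamma_n=\gamma_1n^{-\gamma}$ with $\gamma\in(1/2,1]$, Lee et al. (2022, Theorems 4.3 and 4.4) proved
$$n^{\gamma/2}(\theta_n-\theta_\star)\Rightarrow\mathcal N(0,\Sigma)\tag{2}$$
and gave a plug-in estimator of $\Sigma$. Their proof replaces the implicit step by an explicit one and linearizes at $\theta_\star$. Both approximations need $p\gamma_n$ to be small. Yet the stability of ISGD matters most when $p\gamma_n$ is not small: for least squares with a standard Gaussian design, explicit SGD loses mean-square stability at step size $2/(p+2)$.

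Later work on Gaussian approximation mostly concerns explicit SGD. Haque et al. (2026), Kong and Srikant (2026), and Zhang and Xie (2026) give Wasserstein bounds for the last iterate. The last of these are sharp in $n$ with the dimension held fixed. The closest work to ours is Agrawalla, Balasubramanian and Ghosal (2025), who prove a Berry–Esseen bound and estimate the variance in growing dimension. They treat least squares only, and up to logarithms their leading error term is $(p\gamma_n)^\kappa$ with $\kappa<1/4$. At the critical scale $p\gamma_n\asymp1$, Ben Arous, Gheissari and Jagannath (2022) obtain diffusion limits for summary statistics whose dynamics close asymptotically. Gheissari and Jagannath (2025) show that such fluctuation limits depend on the data distribution beyond its covariance.

**Contributions.** Define the *effective step size*
$$\eta_n=\frac{\gamma_n}{1+p\gamma_n}\le\min\{\gamma_n,1/p\}.$$

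1. We prove a Berry–Esseen bound of order $\eta_n^{1/2}$ for proxRM with general losses (Theorem 4.2). It has no logarithmic factor, and its constant does not depend on $p$. Thus either a small step or a large dimension makes a linear functional of the iterate Gaussian.
2. We show that centering at $\theta_\star$ is valid when $p^2\eta_n\to0$, that this condition is necessary in the worst case, and that it can be dropped under symmetry. In fixed dimension we extend (2) to all $\gamma\in(0,1)$.
3. We construct single-run confidence intervals. Whenever the centering is valid and the steps are large, $n\gg p\log n$ observations suffice.

| | Update | Loss | Regime | Normal approximation error |
|---|---|---|---|---|
| Lee et al. (2022) | implicit | general | fixed $p$ | no rate |
| Zhang and Xie (2026) | explicit | general | fixed $p$ | sharp in $n$ |
| Agrawalla et al. (2025) | explicit | least squares | $p\gamma_n\to0$ | $(p\gamma_n)^\kappa$, $\kappa<1/4$ |
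| This paper, under A3(a) | implicit | general | $p\gamma_n=O(1)$ | $\gamma_n^{1/2}$ |
| This paper, under A3(b) | implicit | uniformly curved | any $p\gamma_n$ | $\eta_n^{1/2}$ |

The price is more regularity than (2) needs: five derivatives, a global curvature bound, and higher moments.

## 2. Preliminary

Write $\|u\|_B=(u^TBu)^{1/2}$, and $\|W\|_r=(\mathbf E\|W\|^r)^{1/r}$ for a random vector $W$. Fix $K\ge1$ and $\lambda\in(0,1]$. The proofs use moments up to an absolute order, which we call $q$ and do not optimize.

**Assumption A1.** Each $\ell(z,\cdot)$ is $C^5$. There are measurable positive semidefinite matrices $\Lambda(z),B(z)$ and a scalar $\xi(z)\ge1$ such that, for all $\theta$ and all vectors $u,u_j$,
$$\Lambda\preceq\nabla^2\ell(z,\theta)\preceq B,\qquad |u^T\nabla\ell(z,\theta_\star)|\le\xi\|u\|_B,$$
$$|\nabla^i\ell(z,\theta)[u_1,\dots,u_i]|\le\xi\prod_{j\le i}\|u_j\|_B,\qquad i=3,4,5.$$

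**Assumption A2.** $\mathbf E\Lambda\succeq\lambda I$, $\mathbf E\xi^q\le K^q$, and $\mathbf E\|u\|_B^q\le K^q$ for all unit vectors $u$.

Only directional moments are bounded, so $\|B\|$ may be of order $p$. Put $\mathcal H=\nabla^2L(\theta_\star)$ and $\mathcal I=\operatorname{Cov}\nabla\ell(Z,\theta_\star)$.

The remaining conditions concern only a final stretch $m<k\le n$ of the run. They involve a sufficiently small $c_0>0$ and a sufficiently large $C_0$, both depending only on $K,\lambda$. We require that $\gamma_k$ be nonincreasing on this stretch and that
$$\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\le c_0\quad(m+1<k\le n),\qquad \sum_{k=m+1}^n\eta_k\ge C_0\log\frac{2+\|\theta_m-\theta_\star\|_2}{\eta_n}.\tag{S}$$

**Assumption A3.** One of the following holds.

- (a) $p\gamma_k\le K$ for $m<k\le n$.
- (b) $B\preceq\xi\Lambda$, and every nonzero eigenvalue of $B$ is at least $p/\xi$.

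Case (b) puts no upper bound on the steps. For normality in a unit direction $a$, there must be noise in that direction.

**Assumption A4.** One of the following holds.

- (a) $\operatorname{Var}\big(a^T\operatorname{prox}_{\gamma_k\ell(Z,\cdot)}(\theta)\big)\ge\lambda\eta_k^2$ for all $\theta$ and $m<k\le n$.
- (b) $a^T\mathcal Ia\ge\lambda$ and $p\eta_n\le c_0$.

The next two remarks are verified in Appendix B.

**Remark 2.1 (Schedules).** Consider
$$\gamma_k=\gamma_1k^{-\gamma},\qquad\gamma\in[0,1],\tag{R}$$
where $\gamma_1$ may depend on $n$ and $p$. Put $\mathcal L_n=\log(2+n+\gamma_1+\|\theta_0-\theta_\star\|)$. Then (S) holds with $m=\lfloor n/2\rfloor$ whenever $n\eta_n\ge C_1\mathcal L_n$, for a large $C_1=C_1(K,\lambda)$. For a fixed problem with $\gamma=1$ and $\gamma_1>\max(C_0,1/c_0)$, it holds for any fixed $m$ and all large $n$.

**Remark 2.2 (Regression).** Let $\ell=\rho(y,x^T\theta)+\mu\|\theta\|^2/2$, where $\rho(y,t)$ is convex in $t$ and has bounded continuous $t$-derivatives of orders 2 to 5. Suppose $\mathbf Exx^T\succeq cI$, and that $\partial_t\rho(y,x^T\theta_\star)$ and the unit projections of $x$ have bounded $q$th moments. The following hold with dimension-free constants.

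- A1 and A2 hold if $\mu\asymp1$ and $\|\theta_\star\|=O(1)$, as in ridge-penalized logistic regression.
- A1 and A2 also hold if $\mu=0$ and $\partial_t^2\rho\ge c$. In this case A3(b) holds if $p/\|x\|^2$ has bounded $q$th moment.
- A4(a) holds in either case if $-\partial_y\partial_t\rho\ge c$ and $\operatorname{Var}(y\mid x)\ge c$.

**Notation.** From now on, $c,C$ are positive constants that depend only on $K,\lambda$ and may change from line to line. We write $\langle\theta\rangle=1+\|\theta-\theta_\star\|$ and $d_K(W)=\sup_t|P(W\le t)-\Phi(t)|$.

## 3. The effective step size of ISGD

Let $G_k(\theta)=\theta-\operatorname{prox}_{\gamma_k\ell(Z_k,\cdot)}(\theta)$. The following estimate takes the place of the comparison with explicit SGD in Lee et al. (2022, Proposition 3.1).

**Proposition 3.1.** *Under A1–A3, $G_k$ is $C^4$, its Jacobian is symmetric, and*
$$0\preceq\nabla G_k(\theta)\preceq I,\qquad\mathbf E\nabla G_k(\theta)\succeq c\eta_kI.$$
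*Let $W$ be $G_k(\theta)/\langle\theta\rangle$, or $\nabla^iG_k(\theta)[u_1,\dots,u_i]$ with $1\le i\le4$ and unit vectors $u_j$. For each fixed $r\ge2$, with $q$ large enough in terms of $r$,*
$$\sup_{\|u\|=1}\|u^TW\|_r\le C\eta_k,\qquad\|W\|_r\le Cp^{1/2}\eta_k\le C\eta_k^{1/2}.\tag{3}$$

By (3), the linear and the quadratic Taylor terms of a smooth function of the iterate both change by $O(\eta_k)$ in one step. Smooth functions of the iterate therefore concentrate at scale $\eta_k^{1/2}$, even when the iterate itself does not concentrate in norm. We apply this to the conditional characteristic functions of a martingale decomposition of $a^T\theta_n$.

## 4. Proximal Robbins–Monro

### 4.1 Stability

**Theorem 4.1 (Error and bias).** *Under A1–A3 and (S),*
$$\mathbf E\|\theta_n-\theta_\star\|^2\le Cp\eta_n,\qquad\|\mathbf E\theta_n-\theta_\star\|\le Cp\eta_n.$$

Under A3(b), these bounds stay bounded as the steps tend to infinity.

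### 4.2 Inference

**Normal approximation.** Fix a unit vector $a$ and let $s_n^2=\operatorname{Var}(a^T\theta_n)$.

**Theorem 4.2 (Dimension-free Berry–Esseen bound).** *Assume A1–A4, (S), and $\eta_n\le c_0$. Then $c\eta_n\le s_n^2\le C\eta_n$ and*
$$d_K\left(\frac{a^T(\theta_n-\mathbf E\theta_n)}{s_n}\right)\le C\sqrt{\frac{\gamma_n}{1+p\gamma_n}}.$$

Call the problem *centered in direction $a$* if one of the following holds.

- For some orthogonal $Q$ with $Qa=-a$, the random function $u\mapsto\ell(Z,\theta_\star+u)-\ell(Z,\theta_\star)$ has the same law as its composition with $Q$.
- The loss is $(y-x^T\theta)^2/2$ and $\mathbf E[y\mid x]=x^T\theta_\star$.

The first case includes unpenalized regression with an even loss and conditionally symmetric errors. It also includes the coefficient of an irrelevant covariate whose sign is symmetric given the other covariates. Set $\beta_n=0$ for centered problems and $\beta_n=p\eta_n^{1/2}$ otherwise.

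**Corollary 4.1.** *Under the assumptions of Theorem 4.2,*
$$d_K\big(a^T(\theta_n-\theta_\star)/s_n\big)\le C(\eta_n^{1/2}+\beta_n).$$
*For a fixed problem satisfying A1, A2 and $\mathcal I\succ0$, the limit (2) holds for every $\gamma\in(0,1)$, and for $\gamma=1$ with $\gamma_1$ large enough. Here $\Sigma$ solves*
$$\gamma_1(\mathcal H\Sigma+\Sigma\mathcal H)-\mathbf 1_{\{\gamma=1\}}\Sigma=\gamma_1^2\mathcal I.$$

**Proposition 4.1 (Sharpness).** *Take a constant step $\gamma_1$, $\theta_0=\theta_\star$, and $n\eta_n\ge1$. Each statement below holds for some problem satisfying A1–A4 with absolute constants.*

1. *For every $p$ and $\gamma_1\le\min(c,1/p)$, the distance in Theorem 4.2 is at least $c\eta_n^{1/2}$.*
2. *For every $p\ge2$ and $\gamma_1>0$, we have $|a^T(\mathbf E\theta_n-\theta_\star)|\ge cp\eta_n$.*

In the second example the standardized bias is of order $p\eta_n^{1/2}$. Hence the condition $p^2\eta_n\to0$ for centering at $\theta_\star$ cannot be weakened in general.

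**Estimation of the variance.** When $p\gamma_n$ is not small, the Lyapunov equation no longer gives the variance (Section 5). We use successive differences, in the manner of von Neumann (1941), along a thinned trajectory:
$$\hat s_n^2=\frac1{2M}\sum_{j=1}^M\big[a^T(\theta_{n-(j-1)l}-\theta_{n-jl})\big]^2.$$
For a horizon $n$ fixed in advance, this can be computed for all coordinates in one run with $O(p)$ extra memory.

**Theorem 4.3 (Single-run inference).** *Assume (R), A1–A4 with $m=\lfloor n/2\rfloor$, and $\eta_n\le c_0$. Let $M,l$ be positive integers with $l\ge C_1\mathcal L_n/\eta_n$ and $(M+1)l\le n/2$. Put $\varepsilon_n=M^{-1/2}+(Ml/n)^{1/3}+\eta_n$. Then*
$$\mathbf E|\hat s_n^2/s_n^2-1|\le C(\varepsilon_n+\beta_n^2),$$
$$\sup_t\big|P\{a^T(\theta_n-\theta_\star)\le t\hat s_n\}-\Phi(t)\big|\le C(\varepsilon_n^{1/2}+\beta_n).$$

Suppose $\mathcal L_n=O(\log n)$, and take $l=\lceil(n\log n/\eta_n)^{1/2}\rceil$ and $M=\lfloor(n/l)^{2/5}\rfloor$. The interval $a^T\theta_n\pm z_{\alpha/2}\hat s_n$ is then asymptotically exact whenever $\eta_n\to0$, $\beta_n\to0$, and $n\eta_n/\log n\to\infty$.

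## 5. Linear regression and the reported experiments

For least squares, ISGD is a normalized least-mean-squares filter. Steady-state formulas of the following kind are familiar for such filters (Slock, 1993). We need a directional version with an error bound.

**Proposition 5.1.** *Let $\ell=(y-x^T\theta)^2/2$, with $\mathbf E[y\mid x]=x^T\theta_\star$ and $\operatorname{Var}(y\mid x)=\sigma^2\in[\lambda,K]$. Assume (R), $n\eta_n\ge C_1\mathcal L_n$, and A1–A3 with $B=\Lambda=xx^T$ and $m=\lfloor n/2\rfloor$. If $\operatorname{Var}(\|x\|^2)\le Kp$, then*
$$\left|\frac{s_n^2}{v_n}-1\right|\le C\left(\eta_n^{1/2}+\frac1{n\eta_n}\right),\qquad v_n=\frac{\sigma^2\gamma_n}{2+\gamma_n\mathbf E\|x\|^2}.$$

For $\gamma<1$, the limit (2) predicts the variance $\sigma^2\gamma_n/2$. This is too large by the factor $1+\gamma_n\mathbf E\|x\|^2/2$.

The effect appears in Table 2 of Lee et al. (2022), where $n=10^5$, $\sigma^2=1$ and $\mathbf E\|x\|^2=p$. They do not state $\gamma_1$ for this experiment, but their errors at $\gamma=1$ correspond to $\gamma_1=10$. With that value, the rows for $\gamma=0.6$ compare as follows. Variances and mean squared errors (MSE) are per coordinate, in units of $10^{-3}$.

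| $p$ | From (2) | $v_n$ | Reported MSE, identity | Reported MSE, Toeplitz | Reported coverage, identity (nominal 95%) |
|---|---|---|---|---|---|
| 5 | 5.00 | 4.88 | 4.99 | 4.89 | 95.92 |
| 20 | 5.00 | 4.55 | 4.42 | 4.44 | 97.54 |
| 100 | 5.00 | 3.33 | 3.35 | 3.35 | 99.59 |
| 200 | 5.00 | 2.50 | 2.51 | 2.53 | 99.97 |

## 6. Conclusion

Normality of proxRM is governed by the effective step size. It does not require the iterate to be near $\theta_\star$ or the update to be near an explicit one. Centering at $\theta_\star$ is a separate matter, with worst-case threshold $p^2\eta_n\to0$.

We have not treated the averaged iterate or nonsmooth losses. The rate in Theorem 4.3 is not claimed to be optimal, and in fixed dimension the plug-in estimator of Lee et al. has the better guarantee.

## References

- Agrawalla, B., Balasubramanian, K., Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.
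- Asi, H., Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29.
- Ben Arous, G., Gheissari, R., Jagannath, A. (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.
- Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25.
- Gheissari, R., Jagannath, A. (2025). Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
- Haque, S. U., Wang, Z., Zhang, Z., Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.
- Kong, S. T., Srikant, R. (2026). Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.
- Lee, Y., Lee, S., Won, J.-H. (2022). Statistical inference with implicit SGD: proximal Robbins-Monro vs. Polyak-Ruppert. *ICML*; arXiv:2206.12663.
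- Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.
- Slock, D. T. M. (1993). On the convergence behavior of the LMS and the normalized LMS algorithms. *IEEE Trans. Signal Process.* 41.
- Talay, D., Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
- Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.
- Toulis, P., Airoldi, E. M. (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Ann. Statist.* 45.
- von Neumann, J. (1941). Distribution of the ratio of the mean square successive difference to the variance. *Ann. Math. Statist.* 12.
- Zhang, Y., Xie, Q. (2026). Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

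## Appendix A. Proofs of main results

### A.1 Preliminary

Translate so that $\theta_\star=0$. Write $g_k=\nabla\ell(Z_k,0)$, so that $\mathbf Eg_k=0$, and $T_k(\theta)=\theta-G_k(\theta)$. Let $\mathbf E_k$ denote expectation given $Z_1,\dots,Z_k$. For $m\le j\le k\le n$ define
$$\vartheta_k^j(\theta)=T_k\circ\dots\circ T_{j+1}(\theta),\qquad\vartheta_k=\vartheta_k^m(0),$$
$$\Gamma_{j,k}=\sum_{i=j+1}^k\eta_i,\qquad w_{j,k}=e^{-c\Gamma_{j,k}},\qquad w_k=w_{k,n},\qquad\eta=\eta_n.$$
The constant $c$ in $w$ may decrease from one occurrence to the next.

Since $1/\eta_k=p+1/\gamma_k$ and $\eta_k\le1$, the first part of (S) gives $\eta_{k-1}/\eta_k\le1+c_0\eta_{k-1}\le2$. Hence $\eta_j\le\eta_ke^{2c_0\Gamma_{j,k}}$. For small $c_0$ and each of the finitely many powers $r$ used below,
$$\eta_j^rw_{j,k}\le\eta_k^rw_{j,k}\quad(\text{with a smaller }c\text{ on the right}),\qquad\sum_{j\le k}w_{j,k}\le C/\eta_k.\tag{A.1}$$

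The next two lemmas are proved in Appendix B.

**Lemma A.1.** *Fix $r\ge2$. Let $\Delta_k=(I-A_k)\Delta_{k-1}+f_k$, with all sequences adapted and $A_k$ symmetric. Suppose that, for an adapted $b_k\ge0$,*
$$0\preceq A_k\preceq I,\quad\mathbf E_{k-1}A_k\succeq c\eta_kI,\quad\|\mathbf E_{k-1}f_k\|\le\eta_kb_{k-1},\quad\mathbf E_{k-1}\|f_k\|^r\le\eta_k^{r/2}b_{k-1}^r.$$
*Then*
$$\mathbf E\|\Delta_k\|^r\le w_{j,k}\mathbf E\|\Delta_j\|^r+C\sum_{i=j+1}^k\eta_iw_{i,k}\mathbf Eb_{i-1}^r.$$

**Lemma A.2.** *Let $X_{m+1},\dots,X_n$ be martingale differences depending only on $Z_{m+1},\dots,Z_n$. Put $\chi_k=\mathbf E_{k-1}e^{\mathrm itX_k}$, and let $N=\lfloor c_1/\eta\rfloor\le n-m$ for a constant $c_1>0$. Suppose that*

1. *$\|X_k\|_4\le C\eta w_k$ for all $k$;*
2. *$\mathbf EX_k^2\ge c\eta^2$ for $k>n-N$;*
3. *$\|\chi_k-\mathbf E_j\chi_k\|_2\le Ct^2\eta^{5/2}w_k\min\{1,\eta(k-1-j)\}^{1/2}$ for all $t$ and $m\le j<k$.*

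*If $\eta$ is small enough, then $S=\sum X_k$ satisfies $\|S\|_2^2\asymp\eta$ and $d_K(S/\|S\|_2)\le C\eta^{1/2}$.*

### A.2 Proof of Proposition 3.1

Drop the index $k$ from $G$ and $T$. Let $\zeta$ denote any quantity $C(\xi+\|B\|/p)^d$ with an absolute exponent $d$. Since $\|B\|\le\operatorname{tr}B$, A2 bounds all the moments of $\zeta$ that we need.

We first show that if $\Lambda\preceq H\preceq B$ and $J=(I+\gamma_kH)^{-1}$, then
$$\|Ju\|_B\le\frac{\zeta}{1+p\gamma_k}\|u\|_B.\tag{A.2}$$
Under A3(a), the identity $J=I-\gamma_kH^{1/2}JH^{1/2}$ gives $\|Ju\|_B\le(1+\gamma_k\|B\|)\|u\|_B$. This implies (A.2) because $p\gamma_k\le K$. Under A3(b), $H$ and $B$ have the same kernel, and the nonzero eigenvalues of $H$ are at least $p/\xi^2$. Thus
$$\|Ju\|_B^2\le\xi u^TJHJu\le\xi(1+p\gamma_k/\xi^2)^{-2}\|u\|_B^2,$$
which again implies (A.2).

We also use the following fact, obtained by taking $u=Bv$:
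$$|u^Tv|\le b\|u\|_B\ \text{ for all }u\quad\Longrightarrow\quad\|v\|_B\le b\|B\|.\tag{A.3}$$

The map $T$ solves $T+\gamma_k\nabla\ell(Z_k,T)=\theta$, so it is $C^4$ by the implicit function theorem. With $H=\nabla^2\ell(Z_k,T)$, we have $\nabla T=J$ and $\nabla G=\gamma_kHJ$. For $2\le i\le4$, the chain rule gives
$$u^T\nabla^iT[u_1,\dots,u_i]=-\gamma_k\sum_\pi\nabla^{|\pi|+1}\ell(Z_k,T)\big[Ju,(\nabla^{|P|}T[u_P])_{P\in\pi}\big],$$
where $\pi$ runs over partitions of $\{1,\dots,i\}$ into at least two blocks. Induction on $i$ gives, for $1\le i\le4$,
$$|u^T\nabla^iG[u_1,\dots,u_i]|\le\eta_k\zeta\|u\|_B\prod_j\|u_j\|_B,\qquad\|\nabla^iT[u_1,\dots,u_i]\|_B\le\zeta\prod_j\|u_j\|_B.\tag{A.4}$$
Indeed, for $i=1$ both bounds follow from (A.2). For $i\ge2$, the first follows from the chain-rule formula, A1, (A.2), and the second bound at lower orders. The second then follows from (A.3) and $\eta_k\le1/p$.

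Next, $G(0)=\gamma_k(I+\gamma_k\bar H)^{-1}g_k$, where $\bar H$ is the average Hessian on the segment from $0$ to $T(0)$. Apply (A.2) to $\bar H$, integrate (A.4) from $0$ to $\theta$, and use (A.3). This yields
$$|u^TG(\theta)|\le\eta_k\zeta\|u\|_B(1+\|\theta\|_B),\qquad\|G(\theta)\|_B\le p\eta_k\zeta(1+\|\theta\|_B).\tag{A.5}$$
Hölder's inequality gives the first bound in (3). The second follows from $\|W\|_r^2\le\sum_{i\le p}\|W_i\|_r^2$.

Finally, $I\succeq\nabla G\succeq\gamma_k\Lambda/(1+\gamma_k\|B\|)$. For unit $u$, Cauchy–Schwarz gives
$$\mathbf E\frac{u^T\Lambda u}{1+\gamma_k\|B\|}\ge\frac{(\mathbf Eu^T\Lambda u)^2}{\mathbf E[u^T\Lambda u\,(1+\gamma_k\|B\|)]}\ge\frac c{1+p\gamma_k}.\qquad\square$$

We record one consequence. For unit $u$,
$$\|u^T(G_k(\theta)-\eta_k\nabla\ell(Z_k,\theta))\|_2\le Cp\eta_k^2\langle\theta\rangle.\tag{A.6}$$
If $p\gamma_k\ge1$, then $p\eta_k\ge1/2$, and (A.6) follows from (3), A1 and A2. Otherwise use $G_k=\gamma_k\nabla\ell(Z_k,\theta-G_k)$, which gives
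$$|u^T(G_k-\gamma_k\nabla\ell(Z_k,\theta))|\le\gamma_k\|u\|_B\|G_k\|_B.$$
Then apply (A.5), $\gamma_k\le2\eta_k$, and $\gamma_k-\eta_k\le2p\eta_k^2$.

### A.3 Proof of Theorem 4.1

The difference of two trajectories driven by the same data satisfies Lemma A.1 with $f_k=0$, where $A_k$ is $\nabla G_k$ averaged over the segment joining them. By (S),
$$\|\theta_n-\vartheta_n\|_2\le w_{m,n}\|\theta_m\|_2\le\eta^2.\tag{A.7}$$
A single trajectory satisfies Lemma A.1 with $f_k=-G_k(0)$. By (3) and (A.6), we may take $b_{k-1}=C(p\eta_k)^{1/2}$. Hence (A.1) gives
$$\|\vartheta_k^j(\theta)\|_r\le\|\theta\|+C(p\eta_k)^{1/2}\le C\langle\theta\rangle.\tag{A.8}$$
These two bounds prove the first assertion.

For the bias, set $A_k=I-(I+\eta_k\mathcal H)^{-1}$ and
$$z_m=0,\qquad z_k=(I-A_k)z_{k-1}-\eta_kg_k.$$
Note that $\lambda I\preceq\mathcal H\preceq K^2I$. The difference $\vartheta_k-z_k$ satisfies the recursion of Lemma A.1 with $f_k=-R_k(\vartheta_{k-1})$, where $R_k(\theta)=G_k(\theta)-A_k\theta-\eta_kg_k$. By A1 and A2, for unit $u$,
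$$\|\nabla L(\theta)-\mathcal H\theta\|\le C\|\theta\|^2,\quad\|u^T(\nabla\ell(Z_k,\theta)-g_k)\|_2\le C\|\theta\|,\quad\|A_k-\eta_k\mathcal H\|\le C\eta_k^2.$$
Combining these with (A.6) and $p\eta_k\le1$ gives
$$\|\mathbf ER_k(\theta)\|\le C\eta_k(p\eta_k+\|\theta\|^2),$$
$$\|R_k(\theta)\|_2\le Cp^{1/2}\eta_k(p\eta_k+\|\theta\|)\le C\eta_k^{1/2}(p\eta_k+\|\theta\|^2).$$
Lemma A.1, (A.1), and (A.8) with $r=4$ now imply
$$\|\vartheta_n-z_n\|_2\le Cp\eta.\tag{A.9}$$
Since $\mathbf Ez_n=0$, the second assertion follows. $\square$

### A.4 Proof of Theorem 4.2

We differentiate the expected future iterate with respect to its starting point, as in the weak-error method of Talay and Tubaro (1990). The pathwise bounds (A.4) and (A.5), with the independence of the steps, justify every differentiation under an expectation by dominated convergence. By polarization, it suffices to bound derivatives along a single unit direction $u$. Steps 1–4 use neither A4 nor the second part of (S).

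**Step 1: derivatives of the flow.** Let $\Delta_k^{(i)}=\frac{d^i}{ds^i}\vartheta_k^j(\theta+su)\big|_{s=0}$. We claim that, uniformly in $\theta$,
$$\mathbf E\|\Delta_k^{(1)}\|^r\le w_{j,k},\qquad\mathbf E\|\Delta_k^{(i)}\|^r\le C\min\{1,\Gamma_{j,k}\}w_{j,k}\quad(i=2,3,4).\tag{A.10}$$
The chain rule gives
$$\Delta_k^{(i)}=(I-\nabla G_k)\Delta_{k-1}^{(i)}-\sum_\pi\nabla^{|\pi|}G_k\big[(\Delta_{k-1}^{(|P|)})_{P\in\pi}\big],$$
with partitions as in Section A.2 and derivatives evaluated at $\vartheta_{k-1}^j(\theta)$. This point and all the directions are independent of $Z_k$. By (3), Lemma A.1 therefore applies with
$$b_{k-1}=C\sum_\pi\prod_{P\in\pi}\|\Delta_{k-1}^{(|P|)}\|.$$
For $i=1$ the sum is empty. For $i\ge2$ we have $\Delta_j^{(i)}=0$, and induction with Hölder's inequality gives $\mathbf Eb_{k-1}^r\le Cw_{j,k}$. Lemma A.1 then gives the bound $C\Gamma_{j,k}w_{j,k}$, which proves (A.10).

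**Step 2: concentration of smooth functions.** Let $f$ be a complex-valued $C^2$ function with $\|\nabla f(\theta)\|+\|\nabla^2f(\theta)\|\le A\langle\theta\rangle^d$, where $0\le d\le4$. Writing $G_k=G_k(\theta)$, Taylor's formula reads
$$f(T_k\theta)-f(\theta)=-\nabla f(\theta)^TG_k+\int_0^1(1-s)\nabla^2f(\theta-sG_k)[G_k,G_k]\,ds.\tag{A.11}$$
Apply the directional bound in (3) to the first term and the norm bound to the second. This gives
$$\|f(T_k\theta)-f(\theta)\|_4\le CA\eta_k\langle\theta\rangle^{d+2}.\tag{A.12}$$

Put $F_j(\theta)=\mathbf Ef(\vartheta_k^j(\theta))$. Its first two directional derivatives are
$$\mathbf E\nabla f[\Delta_k^{(1)}],\qquad\mathbf E\big(\nabla^2f[\Delta_k^{(1)},\Delta_k^{(1)}]+\nabla f[\Delta_k^{(2)}]\big).$$
By (A.8) and (A.10), both are at most $CAw_{j,k}\langle\theta\rangle^d$ in modulus. Moreover,
$$(\mathbf E_j-\mathbf E_{j-1})f(\vartheta_k)=(1-\mathbf E_{j-1})\big[F_j(\vartheta_j)-F_j(\vartheta_{j-1})\big].$$
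By (A.12), (A.8) and (A.1), this has $L^2$ norm at most $CA\eta_kw_{j,k}$. These increments are orthogonal, so
$$\|f(\vartheta_k)-\mathbf E_jf(\vartheta_k)\|_2\le CA\eta_k\min\{k-j,1/\eta\}^{1/2}.\tag{A.13}$$

**Step 3: the martingale.** Define
$$h_k(\theta)=\mathbf Ea^T\vartheta_n^k(\theta),\qquad U_k(\theta)=h_k(T_k\theta)-h_k(\theta),\qquad Y_k(\theta)=U_k(\theta)-\mathbf EU_k(\theta).$$
Then $X_k=Y_k(\vartheta_{k-1})$ equals $(\mathbf E_k-\mathbf E_{k-1})a^T\vartheta_n$, so $\sum X_k=a^T(\vartheta_n-\mathbf E\vartheta_n)$. By (A.10),
$$\sup_\theta\|\nabla^ih_k(\theta)\|\le Cw_k,\qquad1\le i\le4.\tag{A.14}$$

Take $f=h_k$ in (A.11) and differentiate up to twice along $u$. Each term arising from the linear part pairs a deterministic vector of norm at most $Cw_k$ with one of $G_k$, $\nabla G_k[u]$, $\nabla^2G_k[u,u]$. Each term arising from the integral is a derivative of $h_k$ of order at most four. At least two of its arguments are bounded multiples of these three random vectors, and any other argument is $u-s\nabla G_k[u]$, which has norm at most one. Thus (3) gives
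$$\|\nabla^iU_k(\theta)[u,\dots,u]\|_4\le C\eta_kw_k\langle\theta\rangle^2,\qquad i=0,1,2.\tag{A.15}$$
The same bound holds for $Y_k$. With (A.8) and (A.1), this verifies condition 1 of Lemma A.2.

**Step 4: conditional characteristic functions.** We have $\chi_k=\psi_k(\vartheta_{k-1})$, where $\psi_k(\theta)=\mathbf Ee^{\mathrm itY_k(\theta)}$. Let dots denote derivatives along $u$. Since $\mathbf E\dot Y_k=\mathbf E\ddot Y_k=0$,
$$\dot\psi_k=\mathrm it\,\mathbf E[\dot Y_k(e^{\mathrm itY_k}-1)],\qquad\ddot\psi_k=\mathrm it\,\mathbf E[\ddot Y_k(e^{\mathrm itY_k}-1)]-t^2\mathbf E[\dot Y_k^2e^{\mathrm itY_k}].$$
By (A.15), both are at most $Ct^2\eta_k^2w_k\langle\theta\rangle^4$ in modulus. Applying (A.13) at time $k-1$, and then (A.1), verifies condition 3.

**Step 5: nondegeneracy.** Let $N=\lfloor c_1/\eta\rfloor$ with $c_1\le1/2$. For $k>m$ with $k\ge n-N$, (S) gives $1/\eta_k\ge1/\eta-c_0N$, so $\eta\le\eta_k\le2\eta$. It follows that $N<n-m$, since otherwise $\Gamma_{m,n}\le1$, contrary to (S).

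Fix $k>n-N$, so that $\Gamma_{k,n}\le2c_1$. Let $f(\theta)=h_k(\theta)-a^T\theta$. The bounds $\|\Delta^{(1)}\|\le1$ and $\|\mathbf E\nabla G_i(\theta)\|\le C\eta_i$ give $\|\nabla f\|\le Cc_1$. By (A.10), $\|\nabla^2f\|\le Cc_1^{1/2}$. Hence (A.12) implies
$$\|X_k\|_2\ge\|(1-\mathbf E_{k-1})a^TG_k(\vartheta_{k-1})\|_2-Cc_1^{1/2}\eta.$$
Under A4(a), the first term is at least $\lambda^{1/2}\eta$. Under A4(b), (A.6) and (A.8) give
$$\|a^T(G_k(\vartheta_{k-1})-\eta_kg_k)\|_2\le C\eta(p\eta)^{1/2},$$
so the first term is at least $\lambda^{1/2}\eta/2$ when $c_0$ is small. Choosing $c_1$ small verifies condition 2.

Lemma A.2 now proves the theorem for $\vartheta_n$. By (A.7), the standard deviations of $a^T\theta_n$ and $a^T\vartheta_n$ differ by at most $\eta^2$, and their standardized versions differ by at most $C\eta^{3/2}$ in $L^2$. Chebyshev's inequality gives $d_K(W)\le d_K(W')+C\|W-W'\|_2^{2/3}$ for any $W,W'$. This transfers the bound to $\theta_n$. $\square$

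### A.5 Proof of Corollary 4.1

In the first centered case, $Q^T\vartheta_k$ is the ISGD trajectory from $0$ for the losses $\ell(Z_k,Q\,\cdot)$. It therefore has the same law as $\vartheta_k$, which forces $\mathbf Ea^T\vartheta_k=0$. In the second case, $G_k$ is affine and $\mathbf EG_k(0)=0$, so $\mathbf E\vartheta_k=0$. In both cases (A.7) bounds the bias by $\eta^2$. In general, Theorem 4.1 bounds it by $Cp\eta$. The first assertion follows from Theorem 4.2.

For a fixed problem, decrease $\lambda$ so that $\mathcal I\succeq\lambda I$. Then A3(a), A4(b) and (S) hold for large $n$, with $m$ as in Remark 2.1 (fixed and large when $\gamma=1$). By (A.7) and (A.9), $s_n=\|a^Tz_n\|_2+O(\gamma_n)$. In an eigenbasis of $\mathcal H$ with eigenvalues $\lambda_i$, the covariance $V_k$ of $z_k$ satisfies
$$V_k^{ij}=\frac{V_{k-1}^{ij}}{(1+\eta_k\lambda_i)(1+\eta_k\lambda_j)}+\eta_k^2\mathcal I_{ij}.$$
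Since $\eta_k\sim\gamma_1k^{-\gamma}$, this scalar recursion gives (Chung, 1954)
$$n^\gamma V_n^{ij}\to\frac{\gamma_1^2\mathcal I_{ij}}{\gamma_1(\lambda_i+\lambda_j)-\mathbf 1_{\{\gamma=1\}}}.$$
The Cramér–Wold device yields (2). $\square$

### A.6 Proof of Proposition 4.1

Let $a$ be the first coordinate vector.

*Part 1.* Take $\ell(Z,\theta)=\|\theta\|^2/2-Za^T\theta$, where $Z+1$ is standard exponential. The assumptions hold with $B=\Lambda=I$ and $\xi=1+|Z|$. The standardized statistic is $W=\sum b_kZ_k$, with $b_k\propto(1+\gamma_1)^{k-n}$ and $\sum b_k^2=1$. Both $\max b_k$ and $\sum b_k^3$ are of order $\gamma_1^{1/2}\asymp\eta^{1/2}$.

Let $f(t)=te^{-t^2/2}$ and let $N_0$ be standard normal. Lindeberg replacement with a fourth-order remainder gives
$$\mathbf Ef(W)-\mathbf Ef(N_0)=\tfrac13\sum_k b_k^3\,\mathbf Ef'''(W_k)+O(\eta),$$
where $W_k$ is the hybrid sum with its $k$th term omitted. A second replacement gives $\mathbf Ef'''(W_k)=\mathbf Ef'''(N_0)+O(\eta^{1/2})$, and $\mathbf Ef'''(N_0)=-3/(4\sqrt2)$. The claim follows from $|\mathbf Ef(W)-\mathbf Ef(N_0)|\le d_K(W)\int|f'|$.

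*Part 2.* Use least squares with $y$ uniform on $\{0,2\}$ and independent of $x$. Let $x$ equal $(1,v)$ or $(-1,\sqrt2v)$ with equal probability, where $v$ is uniform on $\{\pm1\}^{p-1}$. Then $\theta_\star=0$, and Remark 2.2 gives A1, A2, A3(b) and A4(a). Put
$$\omega_+=\frac{\gamma_1}{1+p\gamma_1},\qquad\omega_-=\frac{\gamma_1}{1+(2p-1)\gamma_1}.$$
The mean $\mu_k=\mathbf Ea^T\theta_k$ satisfies
$$\mu_k=\Big(1-\frac{\omega_++\omega_-}2\Big)\mu_{k-1}+\frac{\omega_+-\omega_-}2.$$
Its fixed point is $\gamma_1(p-1)/(2+\gamma_1(3p-1))\ge p\eta/6$. Hence $\mu_n\ge(1-e^{-n\eta/2})p\eta/6$. $\square$

### A.7 Proof of Theorem 4.3

The following lemma, proved in Appendix B, shows that the variance changes slowly along the run.

**Lemma A.3.** *Assume A1 and A2. Let two nonincreasing step sequences on the same window satisfy A3 and the first part of (S), with all effective steps in $[\eta,2\eta]$. Suppose $\gamma_k\le\gamma_k'\le(1+\delta)\gamma_k$, where $0<\delta\le1$. Then the corresponding trajectories from $0$ satisfy*
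$$|\operatorname{Var}(a^T\vartheta_n)-\operatorname{Var}(a^T\vartheta_n')|\le C\eta\delta^{1/3}.$$

Put $n_j=n-jl$ and $W_j=a^T\vartheta_{n_j}^{n_{j+1}}(0)$ for $0\le j\le M$. These variables are independent. All effective steps in their windows lie in $[\eta,2\eta]$. As in (A.7), the bound (B.2) below and the choice of $l$ give $\|a^T\theta_{n_j}-W_j\|_2\le\eta^2$ when $C_1$ is large. Furthermore,
$$|\mathbf EW_j|\le C\beta_n\eta^{1/2},\qquad\|W_j-\mathbf EW_j\|_4\le C\eta^{1/2},\qquad|\operatorname{Var}W_j-s_n^2|\le C\eta\big((Ml/n)^{1/3}+\eta\big).$$
The first bound follows from (A.9) and Section A.5. The second follows from (A.15) and Burkholder's inequality. For the third, compare $W_j$ with $W_0$ by Lemma A.3, taking $\gamma_k'=\gamma_{k-jl}$ and $\delta=2Ml/n$.

If $\beta_n>1$, these bounds give $\mathbf E\hat s_n^2\le C\eta\beta_n^2$, and both assertions follow. Suppose $\beta_n\le1$. Replacing each $a^T\theta_{n_j}$ by $W_j$ changes $\hat s_n^2$ by at most $C\eta^2$ in $L^1$. The variables $(W_{j-1}-W_j)^2/2$ are 1-dependent and have variance at most $C\eta^2$. Their means are within $C\eta(\varepsilon_n+\beta_n^2)$ of $s_n^2$. This proves the first assertion.

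Put $\epsilon=(\varepsilon_n+\beta_n^2)^{1/2}$, which we may assume is at most $1/2$. Markov's inequality gives $P(|\hat s_n/s_n-1|>\epsilon)\le C\epsilon$. Also $\sup_t|\Phi(t(1\pm\epsilon))-\Phi(t)|\le C\epsilon$. Corollary 4.1 now gives the second assertion. $\square$

### A.8 Proof of Proposition 5.1

Let $\omega=\gamma_k/(1+\gamma_k\|x\|^2)$ and $J=I-\omega xx^T$. The matrix $V_k=\operatorname{Cov}\vartheta_k$ satisfies
$$V_k=\mathbf E[JV_{k-1}J]+\sigma^2\mathbf E[\omega^2xx^T].$$
On symmetric matrices with the operator norm, the linear part has norm at most $\|\mathbf EJ^2\|\le1-c\eta_k$. Since $1/\omega=1/\gamma_k+\|x\|^2$ and $\sigma^2=v_k(2/\gamma_k+\mathbf E\|x\|^2)$,
$$v_k\mathbf EJ^2+\sigma^2\mathbf E[\omega^2xx^T]-v_kI=v_k\mathbf E\big[\omega^2(\mathbf E\|x\|^2-\|x\|^2)xx^T\big].$$
Under either case of A3, $\omega\le C\xi\eta_k$. For $m<k\le n$ we have $v_k\asymp\eta$, so the right side has norm at most $C\eta^3p^{1/2}$. Also $|v_k-v_{k-1}|\le C\eta/n$. Iterating the recursion gives
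$$\|V_n-v_nI\|\le C(\eta e^{-cn\eta}+\eta^2p^{1/2}+1/n).$$
Divide by $v_n$, and use $p\eta\le1$ and (A.7). $\square$

## Appendix B. Proofs of technical lemmas

**Proof of Lemma A.1.** Write $\Delta=\Delta_{k-1}$, $A=A_k$, $f=f_k$ and $\Delta'=(I-A)\Delta$. Since $A^2\preceq A$,
$$\|\Delta'\|^r\le\|\Delta\|^r-\|\Delta\|^{r-2}\Delta^TA\Delta,\qquad\|A\Delta\|^2\le\Delta^TA\Delta.$$
Expand $\|\Delta'+f\|^r$ about $\Delta'$. Replacing $\Delta'$ by $\Delta$ in the linear term costs at most $C\|\Delta\|^{r-2}\|A\Delta\|\|f\|$. Young's inequality then gives
$$\|\Delta_k\|^r\le\|\Delta\|^r-\tfrac12\|\Delta\|^{r-2}\Delta^TA\Delta+r\|\Delta\|^{r-2}\Delta^Tf+C(\|\Delta\|^{r-2}\|f\|^2+\|f\|^r).$$
Taking conditional expectations, with $b=b_{k-1}$ and $\eta_k\le1$,
$$\mathbf E_{k-1}\|\Delta_k\|^r\le(1-c\eta_k/2)\|\Delta\|^r+C\eta_k(\|\Delta\|^{r-1}b+\|\Delta\|^{r-2}b^2+b^r).$$
By Young's inequality, the right side is at most $(1-c\eta_k/4)\|\Delta\|^r+C\eta_kb^r$. Iteration proves the lemma. $\square$

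**Proof of Lemma A.2.** Telescoping characteristic functions is classical. We remove the logarithm it would produce by conditioning at a lag, in the spirit of Tikhomirov (1980).

Let $S_k=\sum_{i\le k}X_i$, $\bar\chi_k=\mathbf E\chi_k$, and $\Pi_{j,k}=\prod_{i=j+1}^k\bar\chi_i$. Take $0<t\le c_2/\eta$ with $c_2$ small, and put $\tau=t\eta^{1/2}$. Conditions 1 and 2 and Taylor's formula give
$$|\bar\chi_k|\le e^{-c\tau^2\eta},\qquad k>n-N.$$
Telescoping gives
$$\mathbf E_je^{\mathrm it(S_k-S_j)}-\Pi_{j,k}=\sum_{i=j+1}^k\Pi_{i,k}\,\mathbf E_j\big[e^{\mathrm it(S_{i-1}-S_j)}(\chi_i-\bar\chi_i)\big].$$
Condition 3 with $j=m$ gives $\|\chi_i-\bar\chi_i\|_2\le C\tau^2\eta^{3/2}w_i$. Summing a geometric series, we obtain
$$\|\mathbf E_je^{\mathrm it(S_k-S_j)}\|_2\le e^{-c\tau^2\eta(k-j)}+C\eta^{1/2},\qquad n-N\le j\le k\le n.\tag{B.1}$$
The telescoping identity also gives
$$|\mathbf Ee^{\mathrm itS}-\Pi_{m,n}|\le\sum_k|\Pi_{k,n}|\,d_k,\qquad d_k:=|\mathbf Ee^{\mathrm itS_{k-1}}(\chi_k-\bar\chi_k)|\le C\tau^2\eta^{3/2}w_k.$$
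This sum is at most $C\tau^2\eta^{1/2}$, which suffices for $\tau\le1$.

Suppose $\tau>1$. The terms with $k\le n-N/2$ contribute at most $C\tau^2e^{-c\tau^2}\eta^{1/2}$. For $k>n-N/2$, set $j=k-1-\lfloor N/(4\tau)\rfloor$. When $\eta$ is small, $j\ge n-N$ and $\eta(k-1-j)\asymp1/\tau$. Split $\chi_k-\bar\chi_k$ at $\mathbf E_j\chi_k$. By condition 3 and (B.1),
$$\begin{aligned}d_k&\le\|\chi_k-\mathbf E_j\chi_k\|_2+\|\mathbf E_j\chi_k-\bar\chi_k\|_2\,\|\mathbf E_je^{\mathrm it(S_{k-1}-S_j)}\|_2\\&\le C\tau^2\eta^{3/2}(\tau^{-1/2}+e^{-c\tau}+\eta^{1/2})\le C\tau^{3/2}\eta^{3/2}.\end{aligned}$$
The last step uses $\eta^{1/2}\le c_2/\tau$. The sum of $|\Pi_{k,n}|$ over these $k$ is at most $C/(\tau^2\eta)$. Altogether,
$$|\mathbf Ee^{\mathrm itS}-\Pi_{m,n}|\le C\eta^{1/2}\min\{\tau^2,\tau^{-1/2}\}.$$

Conditions 1 and 2 give $s^2:=\mathbf ES^2\asymp\eta$ and $L_3:=s^{-3}\sum\mathbf E|X_k|^3\le C\eta^{1/2}$. The product $\Pi_{m,n}$ is the characteristic function of a sum of independent variables with the laws of the $X_k$. By Petrov (1975, Chapter V, Lemma 1),
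$$|\Pi_{m,n}-e^{-s^2t^2/2}|\le16L_3|st|^3e^{-s^2t^2/3}\qquad\text{for }|st|\le1/(4L_3).$$
This covers our range of $t$ when $c_2$ is small. Esseen's smoothing inequality now yields
$$d_K(S/s)\le C\eta^{1/2}\int_0^\infty\big(\min\{\tau^2,\tau^{-1/2}\}+\tau^3e^{-c\tau^2}\big)\frac{d\tau}\tau+\frac{C\eta}s\le C\eta^{1/2}.\qquad\square$$

**Proof of Lemma A.3.** Drive both trajectories with the same data, and mark objects of the second with primes. Differentiating the proximal equation in the step size gives $\partial G/\partial\log\gamma_k=JG$. All intermediate steps satisfy A3. Apply (A.5) with $Ju$ in place of $u$, and then (A.2). For $D_k=G_k'-G_k$ and unit $u$, this gives
$$\|u^TD_k(\theta)\|_r\le C\delta\eta\langle\theta\rangle,\qquad\|D_k(\theta)\|_r\le C\delta\eta^{1/2}\langle\theta\rangle.$$
The difference of the two flows satisfies Lemma A.1, with $f_k$ equal to $-D_k$ evaluated along the primed flow. By (A.8), flows from a common point $\theta$ thus stay within $C\delta\langle\theta\rangle$ in $L^r$. In particular, $\phi_k=h_k'-h_k$ satisfies $|\phi_k(\theta)|\le C\delta\langle\theta\rangle$.

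By (A.14), the derivatives of $\phi_k$ of orders one to four are at most $Cw_k$. Central differences with spacing $\delta^{1/4}$ therefore give
$$\|\nabla\phi_k(\theta)\|+\|\nabla^2\phi_k(\theta)\|\le C\min\{\delta^{1/2},w_k\}\langle\theta\rangle\le C\delta^{1/3}w_k^{1/3}\langle\theta\rangle.$$
Now decompose
$$U_k'(\theta')-U_k(\theta)=[U_k'(\theta')-U_k'(\theta)]+[\phi_k(T_k'\theta)-\phi_k(\theta)]+[h_k(T_k'\theta)-h_k(T_k\theta)],$$
and evaluate at $\theta=\vartheta_{k-1}$, $\theta'=\vartheta_{k-1}'$. In $L^2$, the first bracket is at most $C\delta\eta w_k$ by (A.15). The second is at most $C\delta^{1/3}\eta w_k^{1/3}$ by (A.12). The third equals
$$-\nabla h_k(\theta)^TD_k+O\big(w_k(\|G_k\|+\|D_k\|)\|D_k\|\big),$$
and so is at most $C\delta\eta w_k$ in $L^2$.

Conditional centering does not increase the $L^2$ norm. By orthogonality and (A.1), $\|\sum(X_k'-X_k)\|_2\le C\delta^{1/3}\eta^{1/2}$. Both martingales have $L^2$ norm at most $C\eta^{1/2}$, which proves the lemma. $\square$

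**Verification of Remark 2.1.** Proximal maps are nonexpansive, and $\|G_k(0)\|\le\gamma_k\|g_k\|$. Hence, without using A3,
$$\|\theta_k\|_2\le\|\theta_0\|+Ck\gamma_1p^{1/2}.\tag{B.2}$$
If $n\eta\ge C_1\mathcal L_n$, then $p\le1/\eta\le n$. The logarithm in (S) is therefore at most $C\mathcal L_n$, while $\Gamma_{m,n}\ge n\eta/2$. Also,
$$1/\gamma_k-1/\gamma_{k-1}\le1/(k\gamma_k)\le2/(n\eta),\qquad n/2<k\le n.$$
For a fixed problem with $\gamma=1$ and fixed $m$, this increment equals $1/\gamma_1$. In that case $\Gamma_{m,n}=\gamma_1\log n+O(1)$, and the logarithm in (S) is $\log n+O(1)$. $\square$

**Verification of Remark 2.2.** Here constants depend on the bounds stated in the remark. Take $B=Cxx^T+\mu I$, with $\Lambda=\mu I$ in the first case and $\Lambda=cxx^T$ in the second. Take $\xi=C(1+|\partial_t\rho(y,x^T\theta_\star)|)$, adding $Cp/\|x\|^2$ when A3(b) is required. The claims about A1–A3 follow directly.

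Differentiating the proximal equation in $y$ gives
$$\partial_y(a^TT)=\frac{-\gamma_k(\partial_y\partial_t\rho)\,a^Tx}{1+\gamma_k\mu+\gamma_k(\partial_t^2\rho)\|x\|^2}.$$
Thus $a^TT$ is monotone in $y$, with slope at least $c\gamma_k|a^Tx|/(1+\gamma_k\|B\|)$ in absolute value. Conditioning on $x$ and applying Cauchy–Schwarz,
$$\operatorname{Var}(a^TT)\ge c\gamma_k^2\,\mathbf E\frac{(a^Tx)^2}{(1+\gamma_k\|B\|)^2}\ge\frac{c\gamma_k^2(\mathbf E(a^Tx)^2)^2}{\mathbf E[(a^Tx)^2(1+\gamma_k\|B\|)^2]}\ge c\eta_k^2.\qquad\square$$
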